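# Gradient Energy Capture Limits the Speed-Up of Sparse Zeroth-Order Optimization on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) methods perturb a fraction $r$ of the weights, chosen to capture a large fraction $\rho$ of the gradient energy. Their convergence bounds suggest a speed-up of $\rho/r$ over dense MeZO. We compare the two algorithms on the same least-squares instance, assuming a two-sided bound on the mini-batch gradient energy. We obtain limits on the speed-up in which $\rho$ enters inversely and $r$ does not appear.

For an isotropic initial residual, any fixed mask and any nonincreasing step sizes, dense MeZO matches the entire masked learning curve with $O(1/\rho)$ times as many steps. With exact losses or Gaussian data, the factor is $\lceil(1+o(1))/\rho\rceil$ as the effective rank grows, and this is optimal up to rounding. For arbitrary residuals, constant steps and a time-averaged loss, the largest possible speed-up is $\Theta(1/(\rho\varphi))$, where $\varphi$ measures the degrees of freedom that the mask retains.

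On a wide linear layer with independent Gaussian features and i.i.d. weights, the Wanda mask converges at $O(r/\rho)$ times the dense rate with high probability. There, a forward-only mask that favors weak features is optimal among fixed subspaces, up to a constant.

## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a model from loss differences along random directions. One way to accelerate it is to confine those directions to $s$ of the $d$ weights. Wen et al. (2026) select the weights by the Wanda score (Sun et al., 2024), and justify the choice through the captured share $\rho$ of the gradient energy. Their squared alignment and their linear convergence rate both scale as $\rho/(s+2)$. Compared with the same expressions for dense MeZO, this suggests a gain of $\rho/r$, where $r=s/d$. It also suggests that better masks should capture more energy.

A ratio of two upper bounds need not describe either algorithm. We therefore ask how much faster a masked run can be than a dense run on the *same* problem, given the energy that it captures.

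The captured energy also sets the variance of the masked update. If it is a fraction $\rho$ of the total, then dense MeZO has the same noise level once its step is multiplied by $\rho$. We turn this observation into lower bounds on the masked loss that hold instance by instance. The contributions are the following.

- **A Sharp Limit for Learning Curves.** On least squares with an isotropic initial residual and nonincreasing steps, a fixed mask saves at most a factor $\lceil(1+16\zeta)\Lambda/\rho\rceil$ in steps (Theorem 5.4). The constants $\Lambda$ and $\zeta\le1$ come from Assumption 5.1. For exact losses or Gaussian data, $\Lambda=1$ and $\zeta$ is the inverse effective rank.

- **Arbitrary Targets and Refreshed Masks.** For any initial residual, constant steps and a time-averaged loss, the factor is $6\Lambda/(\rho\varphi)$ (Theorem 5.5). Examples attain this order and that of Theorem 5.4 when $\Lambda=1$. A version with an additive error covers adaptive masks and strongly convex output losses, given exact directional derivatives and a sufficient-decrease condition (Theorem 5.7).

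- **A Reversal for Wanda.** On a wide Gaussian linear layer with i.i.d. weights, Wanda's tuned rate is at most $36r/\rho$ times the dense rate with high probability. Allocating the mask inversely to activation energy comes within a factor 36 of the best fixed subspace (Theorem 6.3).

## 2 Related Work

Masks for ZO fine-tuning have been built from weight magnitudes (Liu et al., 2025), squared gradients (Guo et al., 2024) and Wanda scores (Wen et al., 2026). Dong et al. (2026) use a fixed activation subspace. The accompanying guarantees are upper bounds that improve as the selected dimension falls. Park et al. (2025) give upper bounds through the Hessian trace inside the subspace, and show that common random subspaces have equal expected trace. Dense ZO methods are also governed by the Hessian trace (Malladi et al., 2023; Yue et al., 2023), with matching worst-case lower bounds in high dimension (Peng et al., 2026). To our knowledge, no earlier result uses captured energy to bound a masked learning curve from below by a dense one on each instance.

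Several of our tools are standard. Stich et al. (2016) obtain rates of the form $\lambda_{\min}/\operatorname{tr}$ for random search, and Lemma 6.1 is a variant of these. Song et al. (2026) study ZO stability through second-moment recursions. Jain et al. (2018) compare such recursions in the semidefinite order for SGD, and Mandt et al. (2017) view SGD as a diffusion. We also use random stopping (Ghadimi and Lan, 2013) and the Moreau envelope as a potential (Davis and Drusvyatskiy, 2019). Assumption 5.1 is a two-sided form of the condition of Khaled and Richtárik (2023). Our inverse-energy mask imitates diagonal preconditioning, which Zhao et al. (2025) apply to ZO fine-tuning.

## 3 Preliminaries

### 3.1 Masked Zeroth-Order Optimization

Except in Theorem 5.7, the objective is
$$f(w)=\tfrac12\|e\|^2,\qquad e=Jw-y,$$
where $J\in\mathbb R^{N\times d}$ has rank $N$. Every least-squares excess loss has this form, including that of a linearized network. The initial residual $e_0$ may be random, through $w_0$ or $y$, and has a finite second moment.

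A mask is an orthogonal projection $M$ on $\mathbb R^d$. Coordinate masks and fixed low-rank subspaces are special cases. Given a fresh mini-batch gradient $G_t$ at $w_t$ and an independent $z_t\sim\mathcal N(0,I)$, the update is
$$w_{t+1}=w_t-\eta_t\langle G_t,Mz_t\rangle Mz_t. \tag{1}$$
For quadratic mini-batch losses, this is exactly the central-difference update at every radius. The $1/\sqrt r$ normalization of Wen et al. is absorbed into $\eta_t$. Dense MeZO is the case $M=I$, and primes mark its iterates. Both runs start from $w_0$.

### 3.2 Kernels and Energy Capture

Define
$$K=JJ^\top,\qquad K_M=JMJ^\top,\qquad C_t=\mathbb E[e_te_t^\top],\qquad \mathcal E_t=\mathbb E\|MG_t\|^2 .$$
Then $0\preceq K_M\preceq K$ and $\mathbb Ef(w_t)=\frac12\operatorname{tr}C_t$. As in Wen et al., the capture ratio is
$$\rho_t=\mathcal E_t/\mathbb E\|G_t\|^2.$$
The condition $K_M\succ0$ says that the selected weights can fit every target.

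## 4 Methodology

### 4.1 Comparing Runs in Residual Space

The following heuristic guides the proofs. In residual space, update (1) has drift $-\eta K_Me$ and noise covariance of order $\eta^2\mathcal E K_M$. The same matrix appears in both. Every trainable direction therefore relaxes toward a common variance of about $\eta\mathcal E/2$, which we call the temperature.

A dense run with step $\rho\eta$ has the same temperature. In $1/\rho$ steps it accumulates the drift $-\eta Ke$, and $K\succeq K_M$. The proofs must handle two obstacles: the kernels do not commute, and each temperature depends on its own trajectory.

### 4.2 The Inverse-Energy Mask

Consider a layer $W\in\mathbb R^{m\times n}$ with activation second moments $v_1,\dots,v_n>0$. Wanda keeps the $k=rn$ largest scores $|W_{ij}|\sqrt{v_j}$ in each row.

The *inverse-energy mask* keeps $m_j=\lceil v_{\max}/v_j\rceil$ entries of column $j$. The entries are dealt to the rows cyclically, one column after another. This procedure realizes any column counts $m_j\le m$, with row counts that differ by at most one. It uses the same forward calibration as Wanda.

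## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Energy Analysis

**Assumption 5.1 (Two-Sided Gradient Energy).** Mini-batch gradients are unbiased. There are constants $a,b,\sigma\ge0$ and $\Lambda\ge1$ such that, at every point,
$$V(ee^\top)\le\mathbb E\|G\|^2\le\Lambda V(ee^\top),\qquad V(C)\triangleq a\operatorname{tr}KC+b\operatorname{tr}C+\sigma^2 .$$
We also fix $\zeta\in[\|K\|/\operatorname{tr}K,\,1]$ such that, at every point,
$$\mathbb E[GG^\top]\preceq2\nabla f\nabla f^\top+\zeta\,\mathbb E\|G\|^2I.$$

The choice $\zeta=1$ is always valid. For exact losses, and for Gaussian regression at any batch size, one may take $\Lambda=1$ and $\zeta=\|K\|/\operatorname{tr}K$. For any finite least-squares data set sampled with replacement, $\Lambda$ can be the ratio of the largest to the smallest squared feature norm. Appendix A.1 verifies these claims.

**Lemma 5.2 (Second-Moment Recursion).** *For a fixed mask and deterministic steps,*
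$$C_{t+1}=C_t-\eta_t(K_MC_t+C_tK_M)+\eta_t^2Q_t,$$
*where*
$$\mathcal E_tK_M+2K_MC_tK_M\preceq Q_t\preceq3\mathcal E_tK_M .$$
*The left inequality is an equality for exact losses. If $M=I$, then also $Q_t\preceq(1+2\zeta)\mathcal E_tK+4KC_tK$.*

The convergence theorems of Wen et al. assume that capture holds almost surely along the run. When $K_M\succ0$, one step of that hypothesis already forces the two kernels to be comparable.

**Lemma 5.3 (Almost-Sure Capture).** *Let $K_M\succ0$, let $e_0\ne0$ be deterministic, and let $\eta_0>0$. If $\|M\nabla f(w_1)\|^2\ge\rho_{\min}\|\nabla f(w_1)\|^2$ almost surely, then $K_M\succeq\rho_{\min}K$.*

### 5.2 Convergence Analysis

The first comparison needs capture only in expectation. It assumes neither $K_M\succ0$ nor stability of the masked steps.

**Theorem 5.4 (Domination of the Learning Curve).** *Suppose Assumption 5.1 holds and $cI\preceq C_0\preceq\kappa cI$ with $c>0$. Take any fixed mask and deterministic steps $\eta_0\ge\eta_1\ge\dots>0$, and suppose $\rho_t\ge\rho>0$ for $t<T$. Let the dense run replace step $t$ by $q$ steps of size $h_t$, where*
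$$q=\left\lceil\frac{(1+16\zeta)\Lambda}{\rho}\right\rceil,\qquad h_t=\frac{\rho}{(1+6\zeta)\Lambda}\min\left\{\eta_t,\frac{2c}{\rho V(cI)}\right\}.$$
*Then*
$$\mathbb Ef(w'_{qt})\le\kappa\,\mathbb Ef(w_t)\qquad\text{for all }t\le T .$$

For an isotropic initial residual, $\kappa=1$. The dense schedule depends on the mask only through the number $\rho$.

The proof uses the lower bound on $C_0$ only for the masked run, and the upper bound only for the dense run. If $e_0\ne0$ is deterministic and $K_M\succ0$, then $C_1\succeq\eta_0^2\mathcal E_0K_M\succ0$. Counting masked steps from step 1 then gives a finite $\kappa$ independent of $T$. So if capture stays above $\rho$, the masked exponential rate is at most $q$ times the dense one, for every target.

Over a finite horizon, a mask can also gain by leaving out directions that the target does not need. To measure this effect, fix $\tau>0$ and set
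$$S=\tau K(I+\tau K)^{-1},\qquad S_M=\tau K_M(I+\tau K_M)^{-1},$$
$$\varphi=\min\left\{\frac{\operatorname{tr}S_M}{\operatorname{tr}S},\frac{\operatorname{tr}KS_M}{\operatorname{tr}KS}\right\}.$$
We call $\varphi$ the *coverage*. The first ratio is the share of ridge-regression degrees of freedom that the mask retains. The second weights this share by curvature. Neither depends on the target.

We average the loss over time by stopping at an independent *geometric time* $R$ of mean $T$. This means $\Pr(R=t)=(1-\beta)\beta^t$ for $t\ge0$, with $\beta=T/(T+1)$.

**Theorem 5.5 (Arbitrary Targets).** *Suppose Assumption 5.1 holds. Run any fixed mask from any initial residual with constant step $\eta$, and stop at a geometric time $R$ of mean $T$. Suppose $\mathbb Ef(w_R)<\infty$. Let $\rho=\mathbb E\|MG_R\|^2/\mathbb E\|G_R\|^2$, let $\varphi$ be the coverage at $\tau=2\eta T$, and suppose both are positive. If*
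$$q>\frac{6\Lambda}{\rho\varphi},$$
*then dense MeZO with step $\eta/q$, stopped at a geometric time $R'$ of mean $qT$, satisfies $\mathbb Ef(w'_{R'})\le\mathbb Ef(w_R)$.*

**Corollary 5.6 (Masks That Can Fit the Data).** *In the setting of Theorem 5.5:*

*(a) If $2\eta T\lambda_{\min}(K_M)\ge1$, any $q>12\Lambda/\rho$ suffices.*

*(b) If the hypotheses of Lemma 5.3 hold and mini-batch gradients lie in the range of $J^\top$, any $q>6\Lambda/\rho_{\min}^2$ suffices.*

The range condition holds for least-squares mini-batches. Thus, when $K_M\succ0$, the capture hypothesis of Wen et al. itself bounds the speed-up independently of $s$ and $d$.

The last comparison lets the mask change at every step, even with knowledge of the true gradient. It uses the *trace share*
$$\rho_{\rm tr}(M)=\operatorname{tr}K_M/\operatorname{tr}K.$$

**Theorem 5.7 (Refreshed Masks).** *Let $f(w)=\ell(Jw)$, where $\ell$ is $\alpha$-strongly convex and 1-smooth with minimum $0$. Let $w_0$ be deterministic and $G_t=\nabla f(w_t)$. In (1), let $M_t$ and $\eta_t\ge0$ be any functions of the past such that $\rho_{\rm tr}(M_t)\ge\rho>0$ and*
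$$\mathbb E_tf(w_{t+1})\le f(w_t)-\tfrac{\eta_t}2\|M_t\nabla f(w_t)\|^2 . \tag{2}$$
*For $\varepsilon\in(0,1)$, run dense MeZO with step $\varepsilon/(6\operatorname{tr}K)$ until a geometric time $R'$ of mean $12T/(\alpha\rho\varepsilon^2)$. Then*
$$\mathbb Ef(w'_{R'})\le\mathbb Ef(w_T)+\varepsilon f(w_0).$$

Here $\mathbb E_t$ conditions on the past. Condition (2) is the descent inequality of Wen et al. with its noise and radius terms set to zero.

## 6 Examples on a Linear Layer

Consider the model $x\mapsto m^{-1/2}\mathbf 1^\top Wx$ with $x\sim\mathcal N(0,\operatorname{diag}v)$, squared loss and noiseless linear labels. The batch size is $B$, and $B=\infty$ means exact losses. If a coordinate mask selects column $j$ in a fraction $\pi_j$ of the rows, then
$$K=\operatorname{diag}(v_j),\qquad K_M=\operatorname{diag}(\pi_jv_j).$$
This model satisfies the input–error dependence assumption of Wen et al. with constants $\gamma=1$ and $\nu=3$.

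To define a rate, draw the target so that $e_0\sim\mathcal N(0,I)$ independently of the initial weights. The capture ratio at step 0 is then $\rho_{\rm tr}(M)$. The *tuned rate* is
$$\chi(M)=\sup\ \liminf_{t\to\infty}\Big(-\frac1t\log\mathbb Ef(w_t)\Big),$$
where the supremum runs over deterministic nonincreasing step sequences.

**Lemma 6.1 (Tuned Rate).** *Let $\omega=1+(n+1)/B$. Every projection with $K_M\ne0$ satisfies*
$$\frac29\cdot\frac{\lambda_{\min}(K_M)}{\omega\operatorname{tr}K_M}\le\chi(M)\le4\cdot\frac{\lambda_{\min}(K_M)}{\omega\operatorname{tr}K_M}.$$

### 6.1 Sharpness of the Limits

**Theorem 6.2 (Matching Examples).** *Fix a rational $\rho\in(0,1]$ and $n\ge2$. For each statement below, there are a layer and a coordinate mask whose capture ratio is at least $\rho$ at every step.*

*(i) For any $\varepsilon>0$: losses are exact, $\zeta\le1/(n-1)$, and*
$$\frac{\chi(M)}{\chi(I)}\ge(1-\varepsilon)\frac{n-1}{(n+2)\rho}.$$

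*(ii) For any $2\le n'\le n$: losses are exact, and a constant-step masked run halves the expected loss at a geometric time of mean $T$, with $\varphi\ge n'/(3n)$. Every constant-step dense run needs mean at least $nT/(16\rho n')$ to do so.*

*(iii) If $n\ge1/\rho$: $B=1$, $K_M\succeq\rho K$, and a constant-step masked run halves the expected loss at a geometric time of mean $T$. Every constant-step dense run needs mean at least $T/(162\rho^2)$ to do so.*

Part (i) shows that the leading constant in Theorem 5.4 is optimal up to rounding when $\Lambda=1$. Parts (ii) and (iii) match Theorem 5.5 and Corollary 5.6(b) up to absolute constants. Appending input features that are identically zero makes $r$ arbitrarily small in all three.

### 6.2 Wanda and the Inverse-Energy Mask

**Theorem 6.3 (Reversal of the Predicted Gain).** *Fix any batch size and any activation profile $v$, with mean $\bar v$.*

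*(a) Let the initial weights be i.i.d. with a continuous law. Let $M$ be their Wanda mask of density $r$, computed from the exact $v_j$. With probability at least $1-e^{-rm/3}$,*
$$\chi(M)\le\frac{36\,r}{\rho_{\rm tr}(M)}\,\chi(I).$$

*(b) If $rm\ge\lceil v_{\max}/v_{\min}\rceil$, the inverse-energy mask $M^\circ$ has at most $k=rn$ entries per row. It satisfies*
$$\chi(M^\circ)\ge\frac1{36}\sup_M\chi(M),\qquad\chi(M^\circ)\ge\frac{\bar v}{36\,v_{\min}}\,\chi(I),$$
*where the supremum runs over all orthogonal projections.*

For example, take one outlier feature, $v=(v_1,1,\dots,1)$, and let $v_1\to\infty$ with $rm\ge\lceil v_1\rceil$. Each row selects the outlier with probability tending to one, so Wanda's initial capture ratio tends to 1 in probability. The predicted speed-up tends to $1/r$, yet Wanda's tuned rate is at most $(36+o(1))r$ times the dense rate. The speed-up of the inverse-energy mask tends to infinity.

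### 6.3 Relation to Reported Measurements

Wen et al. report $\rho>0.4$ at $r=0.05$, and Guo et al. (2024) report $\rho\approx0.5$ at $r=0.001$. The corresponding values of $\rho/r$ are about 8 and 500. With $\Lambda=1$ and $\zeta\le1/80$, Theorem 5.4 gives $q\le3$ for both.

The step sizes selected by Guo et al. are consistent with Section 4.1. For Llama2-7B on RTE, they use $5\times10^{-7}$ for dense MeZO. At density $0.001$, they use $10^{-6}$ for their mask and $5\times10^{-4}$ for a random mask. The ratios, 2 and 1000, are about $1/\rho$ in each case.

These comparisons are only illustrative. The reported capture was measured along first-order runs, and the losses are not quadratic.

## 7 Conclusion

On least squares under Assumption 5.1, captured energy limits the speed-up of a fixed mask. The limit has order $1/\rho$ for isotropic residuals with nonincreasing steps. It has order $1/(\rho\varphi)$ for arbitrary targets with constant steps and time averaging. Both orders are attained, so in these settings a large gain requires low capture or low coverage.

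The upper bounds of Wen et al. are not contradicted, but their ratio does not measure the gain over dense MeZO. Our results do not cover cross-entropy, feature learning or momentum. We do not claim that the dependence on $\varepsilon$ in Theorem 5.7 is optimal.

## Appendix A: Proofs

### A.1 Notation and Mini-Batch Models

The function $V$ is affine and monotone in the semidefinite order. It satisfies $V(\kappa C)\le\kappa V(C)$ for $\kappa\ge1$. Averaging $\Lambda V(ee^\top)\ge\|\nabla f\|^2=e^\top Ke$ over $e\sim\mathcal N(0,C)$ gives
$$\Lambda V(C)\ge\operatorname{tr}KC\qquad\text{for all }C\succeq0. \tag{3}$$

In Gaussian regression, an example has features $J^\top\xi$ with $\xi\sim\mathcal N(0,I)$. Its label is $\langle\xi,y\rangle$ plus independent centered noise of variance $\varsigma^2$. The identity
$$\mathbb E[\langle g,\xi\rangle^2\xi\xi^\top]=\|g\|^2I+2gg^\top \tag{4}$$
gives, for a batch of size $B$,
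$$\mathbb E[GG^\top]=\Big(1+\frac1B\Big)\nabla f\nabla f^\top+\frac{\|e\|^2+\varsigma^2}{B}J^\top J. \tag{5}$$
Taking traces gives $\Lambda=1$, and $J^\top J\preceq\|K\|I$ gives $\zeta=\|K\|/\operatorname{tr}K$. Exact losses are the case $B=\infty$.

For a finite data set with features $\phi_i$ and prediction errors $\epsilon_i$,
$$\mathbb E\|G\|^2=\Big(1-\frac1B\Big)\|\nabla f\|^2+\frac1B\operatorname{avg}_i\|\phi_i\|^2\epsilon_i^2.$$
The average of $\epsilon_i^2$ equals $\|e\|^2$ plus a nonnegative constant. Bounding $\|\phi_i\|^2$ by its extreme values gives the stated $\Lambda$.

### A.2 Proof of Lemma 5.2

Put $g=MG_t$, so that $e_{t+1}=e_t-\eta_t\langle g,z_t\rangle JMz_t$. Since $\mathbb E[Jg\mid e_t]=K_Me_t$, identity (4) gives the recursion with
$$Q_t=\mathcal E_tK_M+2\,\mathbb E[Jgg^\top J^\top].$$
Conditional Jensen gives $\mathbb E[Jgg^\top J^\top]\succeq K_MC_tK_M$, with equality for exact losses. The first upper bound follows from $gg^\top\preceq\|g\|^2M$. The second follows from the definition of $\zeta$. ∎

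With $X=\eta_tK_M$, the lemma implies
$$C_{t+1}\succeq(I-X)C_t(I-X)+XC_tX+\eta_t\mathcal E_tX, \tag{6}$$
$$C_{t+1}\preceq(I-X)C_t(I-X)+3\eta_t\mathcal E_tX. \tag{7}$$
For $x\ge0$ we will use $1-2x+2x^2\ge e^{-2x}$ and $2x\ge1-e^{-2x}$.

### A.3 Proof of Lemma 5.3

Let $A=K_M-\rho_{\min}K$. The vector $g=MG_0$ has nonzero mean, so it is nonzero with positive probability. By Fubini's theorem, there is a value $g\ne0$ for which
$$e_1(z)=e_0-\eta_0\langle g,z\rangle JMz$$
satisfies $e_1(z)^\top Ae_1(z)\ge0$ for almost every $z$. By continuity, this holds for every $z$.

Replace $z$ by $tz$, divide by $t^4$ and let $t\to\infty$. This gives $(JMz)^\top A(JMz)\ge0$ whenever $\langle g,z\rangle\ne0$. Such $z$ are dense, and $JM$ is onto. Hence $A\succeq0$. ∎

### A.4 Proof of Theorem 5.4

We construct scalar functions $p_t$ on $[0,\infty)$ such that
$$C_t\succeq p_t(K_M)\qquad\text{and}\qquad C'_{qt}\preceq\kappa\,p_t(K). \tag{8}$$

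**Step 1: a common profile.** Let $\tilde\eta_t=\min\{\eta_t,2c/(\rho V(cI))\}$ and $p_0\equiv c$. Define
$$V_t=V(p_t(K)),\qquad\theta_t=\tfrac12\rho\tilde\eta_tV_t,\qquad p_{t+1}(\lambda)=\theta_t+e^{-2\tilde\eta_t\lambda}\big(p_t(\lambda)-\theta_t\big). \tag{9}$$

We claim that $p_t$ is nonincreasing in $\lambda$ and that $p_t\ge\theta_t>0$. This holds at $t=0$, by (3) and the definition of $\tilde\eta_0$. If it holds at $t$, then $p_{t+1}$ is nonincreasing and $\theta_t\le p_{t+1}\le p_t$. Thus $0<V_{t+1}\le V_t$, and so $0<\theta_{t+1}\le\theta_t\le p_{t+1}$.

The indices with $\tilde\eta_t<\eta_t$ form an initial segment, on which induction gives $p_t\equiv c=\theta_t$. The last equation in (9) therefore remains true with $\eta_t$ in the exponent.

**Step 2: comparing the kernels.** Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $K$ and $K_M$ in decreasing order. Since $K_M\preceq K$, we have $\mu_i\le\lambda_i$. Hence
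$$\operatorname{tr}p_t(K_M)\ge\operatorname{tr}p_t(K). \tag{10}$$

The trace inequality of Ruhe (1970) states that $\operatorname{tr}AB\ge\sum_i\lambda_i(A)\lambda_{N+1-i}(B)$ for positive semidefinite $A,B$, with eigenvalues in decreasing order. The numbers $p_t(\mu_i)$ are nondecreasing in $i$, so
$$\operatorname{tr}Kp_t(K_M)\ge\sum_i\lambda_ip_t(\mu_i)\ge\sum_i\lambda_ip_t(\lambda_i)=\operatorname{tr}Kp_t(K).$$
Together with (10), this gives $V(p_t(K_M))\ge V_t$.

**Step 3: the masked run.** Suppose $C_t\succeq p_t(K_M)$ and $t<T$. Then $\mathcal E_t\ge\rho V(C_t)\ge\rho V_t$, so $\eta_t\mathcal E_t\ge2\theta_t$.

By (6), $C_{t+1}$ dominates a function of $K_M$. At an eigenvalue $\mu$, with $x=\eta_t\mu$, its value is
$$(1-2x+2x^2)p_t(\mu)+2\theta_tx\ \ge\ e^{-2x}p_t(\mu)+(1-e^{-2x})\theta_t=p_{t+1}(\mu).$$
This proves the first half of (8).

**Step 4: the dense run.** Put $\delta=(1+2\zeta)/(1+6\zeta)$. By definition,
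$$h_t\Lambda V_t=\frac{2\theta_t}{1+6\zeta}.$$
By (3), $\Lambda V_t\ge\theta_t\operatorname{tr}K$. Every eigenvalue $u$ of $Y=h_tK$ therefore satisfies $u\le2\zeta/(1+6\zeta)$, which is the same as $1-2u\ge\delta$.

Suppose the current dense moment satisfies $C'\preceq\kappa\psi(K)$ for some function with $\theta_t\le\psi\le p_t$. Its gradient energy is then at most $\kappa\Lambda V_t$. By the last bound of Lemma 5.2, the next moment is at most
$$(I-Y)C'(I-Y)+3YC'Y+2\kappa\delta\theta_tY.$$
This is at most $\kappa$ times a function of $K$, whose values are
$$(1-2u+4u^2)\psi+2\delta\theta_tu\ \le\ \theta_t+\big(1-2u(1-2u)\big)(\psi-\theta_t)\ \le\ \theta_t+e^{-2\delta u}(\psi-\theta_t).$$
The right side again lies between $\theta_t$ and $p_t$, so the argument can be repeated $q$ times, starting from $\psi=p_t$.

For $\zeta\le1$ we have $(1+16\zeta)(1+2\zeta)\ge(1+6\zeta)^2$, and hence $q\delta h_t\ge\tilde\eta_t$. After $q$ steps the bounding function is thus at most $p_{t+1}$. This proves the second half of (8).

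Taking traces in (8) and applying (10) finishes the proof. ∎

### A.5 Proof of Theorem 5.5 and Corollary 5.6

**Step 1: averaging over time.** For a cutoff $L$, let a bar denote the sum over $0\le t\le L$ with weights $(1-\beta)\beta^t$. Multiply the recursion of Lemma 5.2 by $T(1-\beta)\beta^t=\beta^{t+1}$ and sum. This gives
$$\bar C+\tfrac\tau2(K_M\bar C+\bar CK_M)=C_0+\tfrac{\tau\eta}2\bar Q-\beta^{L+1}C_{L+1}.$$

The linear map on the left has the order-preserving inverse
$$\mathcal L_M(A)=\int_0^\infty e^{-u}P_uAP_u\,du,\qquad P_u=e^{-u\tau K_M/2},$$
and $\mathcal L_M(\tau K_M)=S_M$. Put $D_M=\mathcal L_M(C_0)$ and $D=\mathcal L_I(C_0)$. For every finite cutoff and every mask,
$$\bar C\preceq D_M+\tfrac32\eta\bar{\mathcal E}S_M. \tag{11}$$

For the masked run, $\mathbb Ef(w_R)<\infty$. Its sums therefore converge as $L\to\infty$, and the boundary term vanishes. From now on, masked sums have $L=\infty$, so
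$$\bar C\succeq D_M+\Theta S_M,\qquad\Theta=\tfrac12\eta\bar{\mathcal E}>0. \tag{12}$$

**Step 2: the noiseless parts.** We claim that
$$\operatorname{tr}D\le\operatorname{tr}D_M,\qquad\operatorname{tr}KD\le2\operatorname{tr}KD_M. \tag{13}$$
The first inequality follows from $\operatorname{tr}D_M=\operatorname{tr}C_0(I+\tau K_M)^{-1}$, because inversion reverses the semidefinite order.

For the second, linearity lets us take $C_0=e_0e_0^\top$. Then
$$\tau\operatorname{tr}KD=e_0^\top Se_0=\min_x\big\{\tau x^\top Kx+\|e_0-x\|^2\big\}.$$
Insert $x=P_ue_0$ and integrate against $e^{-u}du$. The first term gives $\tau\operatorname{tr}KD_M$. Since $(I-P_u)^2\preceq I-P_u^2$, the second gives at most
$$e_0^\top S_Me_0=\tau\operatorname{tr}K_MD_M\le\tau\operatorname{tr}KD_M.$$
This proves (13).

**Step 3: the dense temperature.** Let $F=D+\varphi\Theta S$. By (12), (13) and the definition of $\varphi$,
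$$\operatorname{tr}F\le\operatorname{tr}\bar C,\qquad V(F)\le2V(\bar C)\le\frac{2\bar{\mathcal E}}\rho=\frac{4\Theta}{\eta\rho}.$$

The dense run has the same value of $\tau$. At any finite cutoff, with its own geometric weights, (11) gives
$$\bar C'\preceq D+\Theta'S,\qquad\Theta'=\frac{3\eta}{2q}\bar{\mathcal E}'.$$
Let $\Gamma=\max\{1,\Theta'/(\varphi\Theta)\}$, so that $\bar C'\preceq\Gamma F$. The truncated weights sum to at most one, so $\bar{\mathcal E}'\le\Lambda V(\bar C')\le\Lambda\Gamma V(F)$. Consequently,
$$\Theta'\le\frac{6\Lambda}{q\rho}\,\Gamma\Theta<\Gamma\varphi\Theta .$$
This forces $\Gamma=1$. Hence $\operatorname{tr}\bar C'\le\operatorname{tr}F\le\operatorname{tr}\bar C$. Letting the cutoff grow proves the theorem.

**The corollary.** In case (a), $S_M\succeq\frac12I\succeq\frac12S$, so $\varphi\ge\frac12$.

In case (b), Lemma 5.3 gives $K_M\succeq\rho_{\min}K$. Writing $G=J^\top x$ shows that $\|MG\|^2\ge\rho_{\min}\|G\|^2$, so $\rho\ge\rho_{\min}$. Also,
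$$S_M\succeq I-(I+\rho_{\min}\tau K)^{-1}\succeq\rho_{\min}S,$$
so $\varphi\ge\rho_{\min}$. ∎

### A.6 Proof of Theorem 5.7

Let $\Delta=f(w_0)$. For $g=Mg$, identity (4) gives
$$\|g\|^2\operatorname{tr}K_M\le\mathbb E\|\langle g,z\rangle JMz\|^2\le3\|g\|^2\operatorname{tr}K_M. \tag{14}$$

**Step 1: the masked mean moves slowly.** Put $g_t=M_t\nabla f(w_t)$. Strong convexity and (14) give
$$\mathbb E_tf(w_{t+1})\ge f(w_t)-\eta_t\|g_t\|^2+\tfrac\alpha2\eta_t^2\|g_t\|^2\operatorname{tr}K_{M_t}.$$
Comparison with (2) shows that $\eta_t\le\bar\eta\triangleq1/(\alpha\rho\operatorname{tr}K)$ whenever $g_t\ne0$. Summing (2) gives $\sum_t\mathbb E[\eta_t\|g_t\|^2]\le2\Delta$.

The point $\bar w=\mathbb Ew_T$ therefore satisfies $f(\bar w)\le\mathbb Ef(w_T)$ and
$$\|\bar w-w_0\|^2=\Big\|\sum_{t<T}\mathbb E[\eta_tg_t]\Big\|^2\le T\sum_{t<T}\mathbb E[\eta_t^2\|g_t\|^2]\le2T\bar\eta\Delta.$$

**Step 2: the dense run competes with that point.** Let $h$ and $T'$ be the dense step and mean time, and put $\lambda=hT'$. Since $3h\operatorname{tr}K\le1$, smoothness and (14) show that the dense run also satisfies (2). Thus $f_t\triangleq\mathbb Ef(w'_t)\le\Delta$ and $h\sum_t\mathbb E\|\nabla f(w'_t)\|^2\le2\Delta$.

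Define
$$\Phi(w)=\min_x\{f(x)+\|x-w\|^2/(2\lambda)\},$$
so that $0\le\Phi\le f$. The minimizer $x$ has $\nabla f(x)=(w-x)/\lambda$. Using $x+b$ as a candidate at $w+b$ gives, for every vector $b$,
$$\Phi(w+b)\le\Phi(w)+\langle w-x,b\rangle/\lambda+\tfrac12\|Jb\|^2.$$

Convexity gives $\langle w-x,\nabla f(w)\rangle\ge f(w)-f(x)\ge f(w)-\Phi(w)$. With $\Phi_t=\mathbb E\Phi(w'_t)$, it follows that
$$\Phi_{t+1}-\Phi_t\le-\frac{f_t-\Phi_t}{T'}+\tfrac32h^2\operatorname{tr}K\;\mathbb E\|\nabla f(w'_t)\|^2.$$

Multiply by $(T'/(T'+1))^{t+1}$ and sum over $t\ge0$. The geometric averages of $\Phi_t$ on the two sides cancel, leaving
$$\mathbb Ef(w'_{R'})\le\Phi(w_0)+3h\Delta\operatorname{tr}K\le f(\bar w)+\frac{T\bar\eta\Delta}{hT'}+\frac{\varepsilon\Delta}2=f(\bar w)+\varepsilon\Delta.\qquad∎$$

### A.7 Proof of Lemma 6.1

By (5),
$$\mathcal E_t=\Big(1+\frac1B\Big)\operatorname{tr}K_MC_t+\frac1B\operatorname{tr}K_M\operatorname{tr}C_t. \tag{15}$$
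This expression is linear and monotone in $C_t$. At $C_t=I$ it equals $E\triangleq\omega\operatorname{tr}K_M$. Write $\mu=\lambda_{\min}(K_M)$.

**Upper bound.** If $\eta_tE\ge2$ and $C_t\succeq I$, then (6) gives $C_{t+1}\succeq I$. The steps with $\eta_tE\ge2$ form an initial segment. At each later step, (6) shows that the second moment along a bottom eigenvector of $K_M$ is multiplied by at least $e^{-2\eta_t\mu}\ge e^{-4\mu/E}$. Hence $\operatorname{tr}C_t\ge e^{-4\mu t/E}$ for all $t$.

**Lower bound.** Take $\eta=1/(3E)$, so that $X\preceq\frac13I$. If $C_t\preceq cI$, then (7) gives
$$C_{t+1}\preceq c(I-X+X^2)\preceq c(1-\tfrac23\eta\mu)I.$$
Hence $\chi(M)\ge2\mu/(9E)$. ∎

### A.8 Proof of Theorem 6.2

Choose $m$ so that $\rho m$ is an integer, and build the masks by cyclic dealing. A geometric time of mean $T$ satisfies
$$\mathbb E[x^R]=\frac1{1+T(1-x)}\qquad(0\le x\le1). \tag{16}$$

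**(i)** Take $v=(\mu,1,\dots,1)$ with $\mu\le1$, and $\pi=(1,\rho,\dots,\rho)$. Then $K_M\succeq\rho K$, so the capture ratio is at least $\rho$.

Choose $\eta$ so that $\delta\triangleq\eta\rho=2/(n+2)$, and put $x=\eta\mu$. By Lemma 5.2, the pair $(C_{11},\sum_{j>1}C_{jj})$ is multiplied at each step by
$$\begin{pmatrix}1-2x+3x^2&x\delta\\(n-1)x\delta&1-\delta^2\end{pmatrix}.$$
As $\mu\to0$ with $n$ and $\rho$ fixed, the spectral radius is $1-2x+O(x^2)$. Therefore
$$\chi(M)\ge(1-o(1))\frac{4\mu}{(n+2)\rho}.$$
Lemma 6.1 gives $\chi(I)\le4\mu/(n-1)$, and the claim follows for small $\mu$.

**(ii)** Take $v=(\rho,1,\dots,1)$ and $\pi=(1,\rho,\dots,\rho,0,\dots,0)$, with $n'$ nonzero entries. Let $e_0$ be the first basis vector. Then $K_M=\rho\Pi$, where $\Pi$ projects onto the first $n'$ coordinates. The masked residual stays in the range of $\Pi$, where the capture ratio is at least $\rho$.

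Set $T=n'+2$ and $\eta=1/(\rho T)$. By Lemma 5.2, each step multiplies the expected loss by $1-1/T$. By (16), the stopped loss is half the initial loss. Here $S_M=\frac23\Pi$ and $S\preceq I$, so
$$\varphi\ge\frac{2(n'-1)}{3n}\ge\frac{n'}{3n}.$$

Now take a dense run with step $h$ and mean time $T'$. If $h\operatorname{tr}K\ge2$, Lemma 5.2 shows that its expected loss never decreases. Otherwise, $(C'_t)_{11}\ge e^{-2h\rho t}$, and (16) bounds its relative loss below by $1/(1+2h\rho T')$. Halving the loss then requires
$$T'\ge\frac1{2h\rho}\ge\frac{n-1}{4\rho}\ge\frac{nT}{16\rho n'}.$$

**(iii)** Take $v=(1,\dots,1)$, $\pi=(1,\rho,\dots,\rho)$ and the same $e_0$. Then $K_M\succeq\rho K$, so the capture ratio is at least $\rho$. Put $\bar k=\operatorname{tr}K_M$, which lies in $[1,2\rho n]$.

Choose $\eta=1/(27\bar k^2)$ and $T=81\bar k^2/2$, so that $\tau=3$. Then $\operatorname{tr}D_M=\frac14$ and $\operatorname{tr}S_M\le3\bar k$. By (15), $\bar{\mathcal E}\le3\bar k\operatorname{tr}\bar C$. At every cutoff, (11) now gives
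$$\operatorname{tr}\bar C\le\tfrac14+\tfrac12\operatorname{tr}\bar C.$$
So the masked run halves the loss.

For the dense run, Lemma 5.2 and (15) give
$$\operatorname{tr}C'_{t+1}\ge(1-2h+h^2n^2)\operatorname{tr}C'_t\ge(1-n^{-2})\operatorname{tr}C'_t.$$
By (16), it needs $T'\ge n^2\ge T/(162\rho^2)$. ∎

### A.9 Proof of Theorem 6.3

**(a)** Fix $j$ with $v_j=v_{\min}$. Any weight in row $i$ with magnitude above $|W_{ij}|$ also has a larger Wanda score. Row $i$ can therefore select column $j$ only if $|W_{ij}|$ is among its $k$ largest magnitudes.

These events are independent across rows, and each has probability $r$. Chernoff's bound gives $\pi_j\le2r$ with probability at least $1-e^{-rm/3}$. On that event, Lemma 6.1 gives
$$\chi(M)\le\frac{8r\,v_{\min}}{\omega\rho_{\rm tr}(M)\operatorname{tr}K},\qquad\chi(I)\ge\frac{2v_{\min}}{9\omega\operatorname{tr}K}.$$
Dividing proves the claim.

**(b)** We have $m_j\le rm$ for every $j$, so $\sum_jm_j\le mk$. Cyclic dealing thus puts at most $k$ entries in each row.

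Since $v_{\max}\le m_jv_j\le2v_{\max}$, the ratio $\lambda_{\min}(K_{M^\circ})/\operatorname{tr}K_{M^\circ}$ is at least $1/(2n)$. For any projection with $K_M\neq0$, the same ratio is at most $1/n$. If $K_M=0$, then $\chi(M)=0$. Lemma 6.1 now gives
$$\chi(M^\circ)\ge\frac1{9\omega n},\qquad\sup_M\chi(M)\le\frac4{\omega n},\qquad\chi(I)\le\frac{4v_{\min}}{\omega n\bar v},$$
and both inequalities follow. ∎
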